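# A PRIMAL-DUAL METHOD WITH NEARLY LINEAR COST IN THE PRECISION FOR BOUNDED, STRICTLY FEASIBLE SDO PROBLEMS WITH LOGARITHMIC AND ANALYTIC TERMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider semidefinite optimization (SDO) problems with two further kinds of constraints: operator relative entropy constraints, and constraints given by a fixed finite family of convex analytic functions of one variable on a compact interval. Suppose that the data have $L$ bits, that the linear matrix inequality bounds the variables by $2^L$, and that some point satisfies all constraints with margin $2^{-L}$. We prove that a feasible $2^{-L}$-optimal point of a problem of dimension $d$ can be computed in $d^{O(1)}L(\log L)^{O(1)}$ bit operations and $O(d\log L)$ evaluations of the analytic functions to $O(L)$ bits. Neither nondegeneracy nor strict complementarity is needed. Under these assumptions the result covers geometric programming and quantum relative entropy minimization. As one ingredient, we show that the least number of $2\times2$ linear matrix inequalities that approximate the logarithm within $\varepsilon$ on $[1/e,e]$ is $\Theta(\log\log(1/\varepsilon))$. The bound of Fawzi, Saunderson and Parrilo was $O(\sqrt{\log(1/\varepsilon)})$.

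## 1. INTRODUCTION

Polynomial interior-point methods (IPMs) began with Karmarkar's algorithm for linear optimization (LO) [15]. They reached SDO in the 1990s, notably through the work of Nesterov and Todd [17]. Their main attraction is the low price of accuracy: the number of iterations grows only linearly with the number $L$ of correct digits. Kernel functions [19, 2] were introduced to lower the factor in front of $L$ for large-update methods. Guemmaz, Djeffal and Bounibane [11] use the kernel function

$$\psi(t)=\frac{t^2-1}{2}-\frac{\log t}{2}-\frac1{2s}\sum_{j=1}^s\frac{t^{1-jq}-1}{1-jq}\tag{1.1}$$

and obtain, for fixed $q$ and $s$, a bound of $O(n^{(sq+1)/(2sq)}\log(n/\varepsilon))$ iterations.

An iteration bound is not yet a running time. Late iterations work with numbers of about $L$ digits, so the bit cost is at least quadratic in $L$. De Klerk and Vallentin [6] proved that an IPM for SDO runs in polynomial time in the Turing model. For LO, the bounds of Ghadiri, Peng and Vempala [9] are quadratic in $L$. Iterative refinement [10, 16] uses solves of limited accuracy, but for SDO the cost of a solve grows as the refinement proceeds. Recent work has improved the dependence on the dimension [13, 22], and a strongly polynomial algorithm has been announced for LO [24].

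In contrast, Brent [5] showed that $L$ digits of an elementary function, or of a simple zero of one, cost only $L(\log L)^{O(1)}$ bit operations. We ask whether convex optimization is equally cheap, including degenerate problems and problems containing logarithms and real powers like those in (1.1). Such terms can be treated by self-concordant barriers [7], or by the semidefinite approximations of size $O(\sqrt L)$ of Fawzi, Saunderson and Parrilo [8]. We know of no general bound for them that is below quadratic in $L$.

Theorem 2.1 gives a nearly linear bound for problems with $L$-bit data, radius at most $2^L$ and a Slater margin of at least $2^{-L}$. The proof has three parts.

1. We arrange the outer iterations of the method of [11] in a binary tree, truncating the scaled problem at each node. This adapts the half-gcd scheme of Lehmer, Knuth and Schönhage [21], which has also been used for lattice reduction [18]. It relies on the automorphisms of the semidefinite cone, and so does not itself reach logarithmic terms.

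2. We approximate the matrix logarithm to $L$ digits with $O(\log L)$ linear matrix inequalities (LMIs), and prove that this order is optimal in the scalar case for blocks of bounded order. This answers a question in [8]. That paper already represents the arithmetic-geometric mean with $O(\log L)$ LMIs, and the link between this mean and the logarithm is classical [4, 5]. The link involves the *reciprocal* of the mean. We absorb the reciprocal by iterating harmonic and geometric means.

3. We reduce a problem with $N$ convex analytic terms of one variable to $O(N^2\log L)$ problems without them. Each round finds one term whose model error can be squared. The closest earlier reduction that we know is that of Hochbaum and Shanthikumar [12], which concerns linear constraints, takes $O(L)$ rounds and depends on subdeterminants.

Section 2 states the problem, the main theorem and the recursive algorithm. Section 3 treats the logarithm. Section 4 contains the complexity analysis, Section 5 gives examples, and Section 6 concludes.

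## 2. STATEMENT OF THE PROBLEM

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with $X\bullet S=\operatorname{Tr}(XS)$ and Frobenius norm $\|\cdot\|$. Operator norms are written $\|\cdot\|_2$. A number *has $L$ bits* if it is an integer multiple of $2^{-L}$ of absolute value at most $2^L$. For $X,Y\succ0$ put

$$\mathcal P(X,Y)=X^{1/2}\log\big(X^{-1/2}YX^{-1/2}\big)X^{1/2}.$$

This is the negative of the operator relative entropy. It is jointly concave in the semidefinite order (see [8]).

Fix a finite family $\mathcal G$ of non-affine convex functions on $[-1,1]$, each analytic in a neighborhood of that interval. Constants may depend on $\mathcal G$. Problem (CP) is to minimize $c^Tx$ over $x\in\mathbb R^m$ subject to

$$F(x)\succeq0,\tag{2.1}$$

$$X_i(x)\succ0,\quad Y_i(x)\succ0,\quad T_i(x)\preceq\mathcal P(X_i(x),Y_i(x)),\qquad 1\le i\le N',\tag{2.2}$$

$$|u_j(x)|\le1,\quad g_j(u_j(x))\le t_j(x),\qquad 1\le j\le N.\tag{2.3}$$

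Here $F,X_i,Y_i,T_i$ are affine maps into symmetric matrices, $u_j,t_j$ are affine functions, and $g_j\in\mathcal G$. The *dimension* $d$ is the sum of $m$, $N$ and the orders of all the matrices. A point has *margin* $\eta$ if every inequality above holds with slack at least $\eta I$. We assume:

- **(A1)** All coefficients have $L$ bits, and $L\ge3+\log_2d$.
- **(A2)** $F(x)\succeq0$ implies $\|x\|_\infty\le2^L$.
- **(A3)** Some point $x^\circ$, which need not be known, has margin $2^{-L}$.

We write $\widetilde O(L)$ for $L(\log L)^{O(1)}$ times a polynomial in the dimension of the problem at hand.

**Theorem 2.1.** *Under (A1)–(A3), a deterministic algorithm computes a feasible point of (CP) with $O(L)$-bit coordinates whose value is within $2^{-L}$ of the infimum. It uses $\widetilde O(L)$ bit operations and $O(N\log L)$ evaluations of functions of $\mathcal G$ to $O(L)$ bits.*

If the functions in $\mathcal G$ can be evaluated in nearly linear time, as $\exp$, $\log$ and the trigonometric functions can [5], then the whole cost is $\widetilde O(L)$.

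### 2.1. The search direction and the scaled problem

Consider the SDO pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$

and let $\mathcal L=\operatorname{span}\{A_i\}$. For a strictly feasible pair and $\mu>0$, the Nesterov–Todd (NT) scaling is the matrix $G\succ0$ with

$$V=\mu^{-1/2}G^{-1}XG^{-1}=\mu^{-1/2}GSG.\tag{2.4}$$

Fix integers $q\ge2$ and $s\ge1$ in (1.1), and put $\Phi(V)=\operatorname{Tr}\psi(V)$. The direction of [11] is defined by

$$D_X+D_S=-\psi'(V),\qquad D_S\in G\mathcal LG,\qquad D_X\perp G\mathcal LG.\tag{2.5}$$

A step of size $\alpha$ adds $\alpha\sqrt\mu\,GD_XG$ to $X$ and $\alpha\sqrt\mu\,G^{-1}D_SG^{-1}$ to $S$.

The primal and dual affine spaces are translates of $\mathcal L^\perp$ and $\mathcal L$, so they meet in exactly one matrix $V$. We describe an SDO pair by its *state* $Z=(\mathcal L,V)$, and put $\delta(Z)=\|V-I\|$. A state is stored as a rational basis of $\mathcal L$ and a rational matrix $V$.

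For invertible $G$ and $t>0$, the substitution $(X,S)\mapsto(tG^{-1}XG^{-T},\,tG^TSG)$ gives a new state $Z\cdot(G,t)=(\mathcal L',V')$. If $\Pi'$ is the orthogonal projector onto $\mathcal L'$, then

$$\mathcal L'=G^T\mathcal LG,\qquad V'=t\,\Pi'(G^{-1}VG^{-T})+t\,(1-\Pi')(G^TVG).\tag{2.6}$$

For the NT scaling and $t=\mu^{-1/2}$, the matrix $V'$ is the one in (2.4). Also,

$$(Z\cdot(G_1,t_1))\cdot(G_2,t_2)=Z\cdot(G_1G_2,t_1t_2).$$

### 2.2. A recursive primal-dual algorithm

Let $\delta(Z)\le1$ and $0<\eta<1$. An *$\eta$-truncation* of $Z$ is a state $(\widetilde{\mathcal L},\widetilde V)$, stored with $O(\log(2n/\eta))$-bit entries, such that $\|V-\widetilde V\|\le\eta$ and the projectors satisfy $\|\Pi-\widetilde\Pi\|_2\le\eta$.

To compute one, orthogonalize the basis exactly and multiply its elements by powers of two so that their norms lie in $[1,2]$. Then round the basis and $V$. The scaled basis has smallest singular value at least 1, so a rounding error $\eta/\mathrm{poly}(n)$ per entry suffices.

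Let $\beta=O(\log n)$ be the integer of Lemma 4.1 below, and put

$$t_j=2^{2^j},\qquad \kappa_j=4^{\beta2^j},\qquad \eta_j=\frac{2^{-j-5}}{6nt_j\kappa_j^3}.$$

> **Reduce**$(Z,j)$
>
> 1. Let $\widetilde Z$ be an $\eta_j$-truncation of $Z$.
> 2. If $j=0$, perform one outer iteration on $\widetilde Z$ (Lemma 4.1) and return its scaling matrix.
> 3. $G_1:=$ Reduce$(\widetilde Z,j-1)$.
> 4. Compute $Z_1:=\widetilde Z\cdot(G_1,t_{j-1})$ exactly.
> 5. $G_2:=$ Reduce$(Z_1,j-1)$.
> 6. Return $G_1G_2$.

*Fig. 1. Recursive arrangement of $2^j$ outer iterations.*

## 3. THE PROPERTIES OF A NEW APPROXIMATION OF THE LOGARITHM

Let $\ell\ge3$ be an integer and $k=2\lceil\log_2\ell\rceil+2$. For $x>0$ define

$$a_0=1,\quad b_0=2^{3\ell+4}x,\qquad a_{i+1}=\sqrt{a_ib_i},\quad b_{i+1}=\frac{2a_ib_i}{a_i+b_i}.$$

Let $\gamma_1,\gamma_2$ be $O(\ell)$-bit numbers within $2^{-3\ell}$ of $\pi/2$ and $(3\ell+6)\log2$, respectively. They can be computed in nearly linear time [5]. Our approximation is

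$$r_\ell(x)=\gamma_1b_k(x)-\gamma_2 .$$

**Lemma 3.1.** *For $2^{-\ell}\le x\le2^\ell$ we have $|r_\ell(x)-\log x|\le2^{-\ell}$.*

*Proof.* Put $z=1/b_0\le2^{-2\ell-4}$. The reciprocals $1/a_i,1/b_i$ follow the arithmetic-geometric mean iteration started at $(1,z)$. So $a_i$ and $b_i$ have a common limit $h$, and $b_i\le h\le a_i$ for $i\ge1$. Gauss's formula [4] and the substitution $t\mapsto z/t$ give

$$\frac\pi2h=\int_0^\infty\frac{dt}{\sqrt{(t^2+1)(t^2+z^2)}}=2\int_0^{\sqrt z}\frac{dt}{\sqrt{(t^2+1)(t^2+z^2)}}.$$

We estimate this in the classical way. In the last integral $1-z/2\le(t^2+1)^{-1/2}\le1$, and

$$2\int_0^{\sqrt z}\frac{dt}{\sqrt{t^2+z^2}}=\log\frac4z+2\log\frac{1+\sqrt{1+z}}2 .$$

The last term lies in $[0,z/2]$. Hence

$$\Big|\frac\pi2h-\log\frac4z\Big|\le\frac z2\log\frac4z\le\sqrt z\le2^{-\ell-2},\tag{3.1}$$

where $\log(4/z)=\log x+(3\ell+6)\log2$.

Next let $d_i=|\log(a_i/b_i)|$. Then $d_0\le(4\ell+4)\log2\le4\ell$, and

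$$d_{i+1}=\log\cosh(d_i/2)\le\min\{d_i/2,\ d_i^2/8\}.$$

After $\lceil\log_2\ell\rceil$ steps we have $d_i/8\le1/2$. In each of the remaining $\lceil\log_2\ell\rceil+2$ steps, $d_{i+1}/8\le(d_i/8)^2$. So $d_k\le8\cdot2^{-4\ell}$. By (3.1), $\frac\pi2h\le4\ell+3$, and therefore

$$0\le\frac\pi2(h-b_k)\le\frac\pi2hd_k\le8(4\ell+3)2^{-4\ell}\le2^{-\ell-2}.$$

The errors in $\gamma_1$ and $\gamma_2$ each contribute at most $(4\ell+3)2^{-3\ell}\le2^{-\ell-2}$. Adding the four errors proves the lemma. ∎

For $A,B\succ0$, let $A\#B$ be the matrix geometric mean and $A\,!\,B=2(A^{-1}+B^{-1})^{-1}$ the harmonic mean. Both are monotone and commute with congruences. By [1], they are the largest symmetric solutions $U$ and $H$, respectively, of

$$\begin{pmatrix}A&U\\U&B\end{pmatrix}\succeq0,\qquad\begin{pmatrix}2A-H&-H\\-H&2B-H\end{pmatrix}\succeq0.\tag{3.2}$$

Given $X,Y\succ0$, set $U_0=X$ and $H_0=2^{3\ell+4}Y$. For $0\le i<k$, impose on symmetric unknowns the LMIs

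$$\begin{pmatrix}U_i&U_{i+1}\\U_{i+1}&H_i\end{pmatrix}\succeq0,\qquad\begin{pmatrix}2U_i-H_{i+1}&-H_{i+1}\\-H_{i+1}&2H_i-H_{i+1}\end{pmatrix}\succeq0.\tag{3.3}$$

One solution is $\bar U_{i+1}=\bar U_i\#\bar H_i$, $\bar H_{i+1}=\bar U_i\,!\,\bar H_i$. By congruence invariance,

$$\mathcal P_\ell(X,Y):=\gamma_1\bar H_k-\gamma_2X=X^{1/2}r_\ell(X^{-1/2}YX^{-1/2})X^{1/2}.\tag{3.4}$$

**Lemma 3.2.** *Let $X,Y\succeq\lambda I$ with $\lambda>0$, and let $\epsilon\ge0$. If all matrices in (3.3) are $\succeq-\epsilon I$, then $H_k\preceq(1+k\epsilon/\lambda)\bar H_k$.*

*Proof.* By monotonicity, $\bar U_i,\bar H_i\succeq\lambda I$. Put $c_i=1+i\epsilon/\lambda$. We show by induction that $U_i\preceq c_i\bar U_i$ and $H_i\preceq c_i\bar H_i$. The case $i=0$ is clear.

If the claim holds for $i$, then $U_i+\epsilon I\preceq A:=c_{i+1}\bar U_i$ and $H_i+\epsilon I\preceq B:=c_{i+1}\bar H_i$. So $U_{i+1}$ and $H_{i+1}$ satisfy (3.2). It follows that $U_{i+1}\preceq A\#B=c_{i+1}\bar U_{i+1}$ and $H_{i+1}\preceq A\,!\,B=c_{i+1}\bar H_{i+1}$. ∎

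**Theorem 3.3.**

*(i) For $X,Y\succ0$ of order $n$, the inequality $T\preceq\mathcal P_\ell(X,Y)$ is represented by $4\lceil\log_2\ell\rceil+4$ LMIs of order $2n$ and one of order $n$, with $O(\ell)$-bit coefficients. If the eigenvalues of $X^{-1}Y$ lie in $[2^{-\ell},2^\ell]$, then*

$$\|\mathcal P_\ell(X,Y)-\mathcal P(X,Y)\|_2\le2^{-\ell}\|X\|_2 .$$

*(ii) Let $|f-\log|\le\varepsilon\le1/16$ on $[1/e,e]$. Suppose that, on this interval, $t\le f(x)$ holds exactly when $M(x,t,w)\succeq0$ for some $w$. Here $M$ is affine with real coefficients and block diagonal with blocks of orders $n_1,\dots,n_\nu$. Then $\sum n_i^2=\Omega(\log\log(1/\varepsilon))$.*

*In particular, the least number of blocks of order at most two in (ii) is $\Theta(\log\log(1/\varepsilon))$.*

*Proof.* (i) Use (3.3) together with $T\preceq\gamma_1H_k-\gamma_2X$. The representation is exact by Lemma 3.2 with $\epsilon=0$. The error bound follows from (3.4) and Lemma 3.1.

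(ii) Let $K=\sum n_i^2$. Only the image of the linear part in $w$ matters, so we may assume that $w$ has at most $K$ coordinates. Now $M\succeq0$ holds exactly when $\|M-W^2\|^2=0$ for some symmetric block diagonal $W$. Thus the represented planar set is the projection of the zero set of one quartic in $O(K)$ variables.

By single-exponential quantifier elimination [20], such a projection is described by the signs of $2^{O(K)}$ polynomials of degree $2^{O(K)}$. The product $Q$ of the nonzero ones vanishes on its boundary. So $Q(x,f(x))=0$ on $(1/e,e)$, and $\deg Q\le D$ for some $2\le D\le2^{O(K)}$. Normalize $Q$ so that its largest coefficient has modulus 1, and set $\chi(u)=Q(e^u,u)$. The mean value theorem gives

$$\xi:=\max_{0\le u\le1/2}|\chi(u)|\le\varepsilon\,e^{O(D)}.\tag{3.5}$$

The $E=(D+1)^2$ functions $u^be^{au}$, $0\le a,b\le D$, form a basis of solutions of a linear differential equation of order $E$ with constant coefficients. Their Wronskian matrix at 0 is therefore nonsingular. Its entries are integers of modulus at most $E^E$, so by Cramer's rule its inverse has norm at most $\exp(D^{O(1)})$. Hence

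$$|\chi^{(j)}(0)|\ge\exp(-D^{O(1)})\quad\text{for some }j<E.$$

For $0<h\le1/(2E)$, the $j$-th difference quotient with step $h$ equals $\chi^{(j)}$ at some point of $[0,jh]$. This gives

$$|\chi^{(j)}(0)|\le(2/h)^j\xi+jh\max_{[0,1/2]}|\chi^{(j+1)}|.$$

The maximum is at most $\exp(D^{O(1)})$. Choose $h=\exp(-D^{O(1)})$ so small that the last term is at most $|\chi^{(j)}(0)|/2$. Then $\xi\ge\exp(-D^{O(1)})$, and (3.5) yields $\log(1/\varepsilon)\le D^{O(1)}=2^{O(K)}$.

The upper bound in the last assertion is (i) with $X=1$ and $Y=x$. ∎

## 4. COMPLEXITY ANALYSIS

Exact products, inverses, projections and orthogonalizations of rational matrices with $b$-bit numerators and denominators cost $\widetilde O(b)$. Indeed, fraction-free elimination uses polynomially many operations on integers of $\mathrm{poly}(n)\,b$ bits, and integer arithmetic takes nearly linear time [23]. We assume $n\ge2$.

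### 4.1. The step size and one outer iteration

The step size analysis is the standard one [19, 2, 11]. We repeat it because we must control rounding, and because estimate (3.6) of [11] omits a factor $s$.

**Lemma 4.1.** *There is an integer $\beta=O(\log n)$ with the following property. Given a state $Z$ with $O(\log n)$-bit entries and $\delta(Z)\le1/4$, one can compute in $n^{O(1)}$ bit operations a matrix $G$ with $\beta$-bit entries such that $\|G^{\pm1}\|_2\le2^\beta$ and $\delta(Z\cdot(G,2))\le1/16$.*

*Proof.* Let $Z=(\mathcal L,V_0)$. The pair $X=S=V_0$ is strictly feasible. Set $\mu=1/4$ and take steps (2.5). Initially $V=2V_0$, and $\Phi(V)\le4n$ because $\psi(t)\le t^2/2$ for $t\ge1$. Put $\sigma=\|\psi'(V)\|$. Since $\psi''\ge1$,

$$\|V-I\|^2\le2\Phi(V)\le\sigma^2.\tag{4.1}$$

*Decrease.* Suppose $\Phi(V)\ge2^{-12}$. Put $p=sq$ and $v=\min\{1,\lambda_{\min}(V)\}$. For $t\le1$ we have $-\psi'(t)\ge t^{-p}/(2s)-1$. Hence

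$$v\ge(2s(1+\sigma))^{-1/p}=\Omega(\sigma^{-1/p}),\qquad\psi''(v/2)=O(\sigma^{1+1/p}).$$

Let $\alpha_0=c_0\sigma^{-1-1/p}$ with a small constant $c_0>0$. Every $\alpha\in[\alpha_0/2,\alpha_0]$ then satisfies $\alpha\sigma\le v/2$ and $\alpha\psi''(v/2)\le1$.

As $\psi(e^t)$ is convex, [19, Proposition 5.2.6] bounds the barrier after the step:

$$\Phi(V_+)\le\tfrac12\Phi(V+\alpha D_X)+\tfrac12\Phi(V+\alpha D_S).$$

We have $\|D_X\|^2+\|D_S\|^2=\sigma^2$. Since $\psi''$ is decreasing, the Hessian of $\Phi$ is at most $\psi''(v/2)$ on matrices $\succeq(v/2)I$. Thus

$$\Phi(V_+)\le\Phi(V)-\tfrac12\alpha\sigma^2+\tfrac14\alpha^2\sigma^2\psi''(v/2)\le\Phi(V)-\tfrac14\alpha\sigma^2.$$

By (4.1), the decrease is $\Omega(\Phi^{(p-1)/(2p)})$. So $O(n^{(p+1)/(2p)})$ steps suffice.

*Conditioning.* While $\Phi\le4n$, (4.1) gives $X\bullet S=\mu\|V\|^2\le4n$. The identity $(X-V_0)\bullet(S-V_0)=0$ and the bounds $\frac34I\preceq V_0\preceq\frac54I$ then give $\operatorname{Tr}(X+S)\le8n$. The power terms of $\psi$ give $\lambda_{\min}(V)\ge n^{-O(1)}$. Hence $X$, $S$, the NT scaling and their inverses have norm $n^{O(1)}$.

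*Rounding.* Under these bounds, $\Phi$ and the direction are Lipschitz in $(X,S)$ with constants $n^{O(1)}$. They can be approximated to any prescribed accuracy $n^{-O(1)}$ in polynomial time, using the binomial series for matrix square roots.

Store $X-V_0$ and $S-V_0$ by their coordinates in rational orthogonal bases of $\mathcal L^\perp$ and $\mathcal L$ with norms in $[1,2]$. After each step, round these coordinates to $O(\log n)$ bits. This keeps exact feasibility and loses at most half of the guaranteed decrease.

Evaluate $\Phi$ within $2^{-14}$, and stop when this certifies $\Phi\le2^{-11}$. Until then $\Phi\ge2^{-12}$. At termination $\|V-I\|\le1/32$ by (4.1). Finally, round the NT scaling to $O(\log n)$ bits, so that the matrix $V'$ of (2.6) changes by at most $1/32$. ∎

### 4.2. The cost of the recursion

**Lemma 4.2.** *Let $\delta(Z)\le1$, let $\widetilde Z$ be an $\eta$-truncation of $Z$, and let $\|G^{\pm1}\|_2^2\le\kappa$. Then*

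$$|\delta(Z\cdot(G,t))-\delta(\widetilde Z\cdot(G,t))|\le6nt\kappa^3\eta .$$

*Proof.* The map $U\mapsto G^TUG$ and its inverse have norm at most $\kappa$. A unit vector of $\mathcal L'$ is therefore the image of a vector of $\mathcal L$ of norm at most $\kappa$. That vector is within $\kappa\eta$ of $\widetilde{\mathcal L}$, so its image is within $\kappa^2\eta$ of $\widetilde{\mathcal L}'$. The same holds with the subspaces exchanged, whence $\|\Pi'-\widetilde\Pi'\|_2\le\kappa^2\eta$. By (2.6),

$$\|V'-\widetilde V'\|\le t\,(2\kappa^3\eta\|V\|+2\kappa\eta).$$

It remains to use $\|V\|\le2n$ and $\kappa\ge1$. ∎

**Lemma 4.3.** *Let $\delta(Z)\le\frac18+2^{-j-5}$. Then $G=\mathrm{Reduce}(Z,j)$ has $\beta2^j$-bit entries, and*

$$\|G^{\pm1}\|_2^2\le\kappa_j,\qquad\delta(Z\cdot(G,t_j))\le\tfrac18-2^{-j-5}.$$

*If the numerators and denominators in $Z$ have at most $b$ bits, the cost is $\widetilde O(b+2^j)$.*

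*Proof.* We use induction on $j$. We have $\delta(\widetilde Z)\le\frac18+2^{-j-4}$, and we claim that

$$\delta(\widetilde Z\cdot(G,t_j))\le\tfrac18-2^{-j-4}.\tag{4.2}$$

For $j=0$ this is Lemma 4.1. For $j\ge1$, the induction hypothesis applies to $\widetilde Z$ and gives $\delta(Z_1)\le1/8$. It therefore applies to $Z_1$ as well. This gives (4.2), because $t_j=t_{j-1}^2$.

The bounds on the entries and norms pass to the product $G_1G_2$. By Lemma 4.2 and the choice of $\eta_j$, replacing $\widetilde Z$ by $Z$ in (4.2) adds at most $2^{-j-5}$.

The first truncation costs $\widetilde O(b+2^j)$. Every other operation at level $i$ acts on rationals of $n^{O(1)}2^i$ bits, since each call truncates its input before using it. There are $2^{j-i}$ calls at level $i$, so each of the $j+1$ levels costs $\widetilde O(2^j)$. ∎

**Proposition 4.4.** *Let $F$ be an affine map from $\mathbb R^m$ to $\mathbb S^{n_0}$, and let $F$ and $c$ have $L$-bit coefficients, with $L\ge\log_2(m+n_0)$. Suppose that*

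$$v^*=\min\{c^Tz:F(z)\succeq0,\ \|z\|_\infty\le2^L\}$$

*is the value of a feasible problem. In $\widetilde O(L)$ bit operations one can find an $O(L)$-bit point $z$ with $F(z)\succeq-2^{-L}I$ and $c^Tz\le v^*+2^{-L}$.*

*Proof.* Rescale $z$ so that the box is $[-1,1]^m$. Then multiply $F=F_0+\sum z_iF_i$ and $c$ by powers of two $\omega,\omega'=2^{-O(L)}$, chosen so small that the new data satisfy

$$\|F_0\|\le\tfrac1{16},\qquad\sum_i|\operatorname{Tr}F_i-c_i|\le\tfrac1{16},\qquad\|c\|_1\le\omega2^{-L-3}.$$

Consider the problem, in dual form, of minimizing $c^Tz+(n_0+1)\xi$ subject to

$$S=\operatorname{diag}\big(F(z)+\xi I,\ \xi,\ (1-z_i)_i,\ (1+z_i)_i\big)\succeq0.$$

At $(z,\xi)=(0,1)$ we have $\|S-I\|\le1/16$. The matrix

$$X=\operatorname{diag}\big(I,\ 1,\ (1+\operatorname{Tr}F_i-c_i)_i,\ (1)_i\big)$$

satisfies the primal equations, and $\|X-I\|\le1/16$. Now $\delta(Z)^2$ is the sum of the squared distances from $I$ to the two affine spaces. So the state $Z$ of this pair has $\delta(Z)\le1/8$.

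Compute $G=\mathrm{Reduce}(Z,j)$, and compute the matrix $V$ of $Z\cdot(G,t_j)$ exactly. Then $GVG^T/t_j$ and $G^{-T}VG^{-1}/t_j$ form a strictly feasible pair with gap $\|V\|^2/t_j^2\le2n/t_j^2$. Choose $j$, with $2^j=O(L)$, so that this gap is at most $\epsilon=\min\{\omega,\omega'\}2^{-L-2}$.

Let $z^*$ be optimal for the rescaled original problem. Since $(z^*,0)$ is feasible, the computed point satisfies

$$c^Tz+(n_0+1)\xi\le c^Tz^*+\epsilon.$$

Thus $c^Tz\le c^Tz^*+\omega'2^{-L-2}$ and $\xi\le2\|c\|_1+\epsilon\le\omega2^{-L-1}$. Round $z$ to $O(L)$ bits and undo the scalings. ∎

### 4.3. Logarithmic terms

**Proposition 4.5.** *Theorem 2.1 holds when $N=0$.*

*Proof.* Let $R\ge1$, with $R=2^{O(L)}$, bound all $\|X_i(x)\|_2$ and $\|Y_i(x)\|_2$ on the box of (A2).

If $x$ is feasible and $\eta\le2^{-L}$, then by concavity $(1-2^L\eta)x+2^L\eta\,x^\circ$ has margin $\eta$. We can therefore choose a power of two $\eta=2^{-O(L)}$ such that requiring margin $\eta$ raises the infimum by at most $2^{-L-1}$.

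Choose $\ell=O(L)$ with $2^{-\ell}R\le\eta/4$. By Theorem 3.3(i),

$$\|\mathcal P_\ell(X,Y)-\mathcal P(X,Y)\|_2\le\eta/4\quad\text{whenever }\tfrac\eta2I\preceq X,Y\preceq RI.\tag{4.3}$$

Form the SDO problem with objective $c^Tx$ and constraint $F(x)\succeq\eta I$. For each $i$, add a copy of (3.3) started at $X_i(x),Y_i(x)$, together with

$$X_i(x)\succeq\eta I,\qquad Y_i(x)\succeq\eta I,\qquad T_i(x)+\tfrac{3\eta}4I\preceq\gamma_1H_k-\gamma_2X_i(x).$$

This problem has dimension $d^{O(1)}\log L$ and $O(L)$-bit data. By (4.3), every point of margin $\eta$ extends to a feasible point, with auxiliary matrices $\bar U,\bar H$ of operator norm at most $2^{3\ell+4}R$.

Apply Proposition 4.4 with a parameter $L'=O(L)$ so large that its box contains all these points, and that $\epsilon=2^{-L'}$ satisfies

$$\epsilon\,(1+k2^{3\ell+6}R/\eta)\le\eta/2.$$

The output has value at most the infimum plus $2^{-L}$. It satisfies $F,X_i,Y_i\succeq\frac\eta2I$, so (A2) and (4.3) apply. Lemma 3.2 with $\lambda=\eta/2$, and $0<\gamma_1\le2$, give

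$$T_i+\big(\tfrac{3\eta}4-\epsilon\big)I\preceq\mathcal P_\ell(X_i,Y_i)+\frac{4k\epsilon}\eta\bar H_k\preceq\mathcal P(X_i,Y_i)+\Big(\frac\eta4+\frac{\epsilon k2^{3\ell+6}R}\eta\Big)I.$$

Hence $T_i\preceq\mathcal P(X_i,Y_i)$, and the output is feasible. ∎

### 4.4. Analytic terms

Let the integer $M$ be a Lipschitz constant for all $g\in\mathcal G$.

**Lemma 4.6.** *There are $\gamma>0$ and a power of two $r\ge2$ such that, for all $g\in\mathcal G$ and $a,b\in[-1,1]$,*

$$\Delta_g(a,b):=\frac{g(a)+g(b)}2-g\Big(\frac{a+b}2\Big)\ge\gamma|a-b|^r.$$

*Proof.* The function $g''$ is analytic, nonnegative and not identically zero. So $g''\ge c|Q|$ on $[-1,1]$ for some $c>0$, where $Q$ is the monic polynomial, of degree $\nu$ say, with the same zeros and multiplicities there. With $h=|a-b|/2$ and $w=(a+b)/2$,

$$\Delta_g(a,b)=\frac12\int_{-h}^h(h-|u|)g''(w+u)\,du\ge\frac{ch}4\int_{-h/2}^{h/2}|Q(w+u)|\,du\ge c'h^{\nu+2}.$$

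The last step follows by rescaling, since monic polynomials of degree $\nu$ have $L^1$ norm bounded below on a fixed interval. As $\mathcal G$ is finite and $|a-b|\le2$, common values of $r$ and $\gamma$ exist. ∎

A *model of $g$ on an interval $J\subseteq[-1,1]$ with error $e$* is a compact convex set $\Omega\subset J\times\mathbb R$ with two properties:

- **(M1)** $v\ge g(w)$ for all $(w,v)\in\Omega$.
- **(M2)** For each $w\in J$ there is $(w,v)\in\Omega$ with $v\le g(w)+e$.

We use two kinds of models.

A *global model* has $J=[-1,1]$. Take a dyadic grid with mesh a small multiple of $\sqrt e$. Over each grid point, take a dyadic point at height between $0$ and $e/2$ above the graph. Their convex hull is a model, and it is an affine image of a simplex with $O(e^{-1/2})$ vertices.

A *local model* on $J=[a,a+|J|]$ exists whenever $e\ge C_1|J|^{4r}$, for a suitable constant $C_1$. Interpolate $y\mapsto g(a+|J|y)$ at the nodes $i/(4r)$, $0\le i<4r$, using values accurate to a small multiple of $e$. The error of exact interpolation is $O(|J|^{4r})$. After rounding the coefficients and adding a constant, we obtain a polynomial $h$ of degree less than $4r$ with

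$$0\le h(y)-g(a+|J|y)\le e\qquad(0\le y\le1).$$

The convex hull of the points $(a+|J|y,h(y))$ is a model. It is an affine image of the fixed set $\operatorname{conv}\{(y,\dots,y^{4r-1}):0\le y\le1\}$. By the truncated Hausdorff moment theorem [14], this set is described, with $y_0=1$, by

$$(y_{i+j+1})_{0\le i,j<2r}\succeq0,\qquad(y_{i+j}-y_{i+j+1})_{0\le i,j<2r}\succeq0.$$

Both matrices are positive definite at the moments of Lebesgue measure.

*Proof of Theorem 2.1.* By Proposition 4.5 we may assume $N\ge1$.

*Step 1: an exact penalty.* Let $\mathcal K$ be the convex set defined by (2.1), (2.2) and $|u_j|\le1$. Let $\Gamma\ge1$, with $\Gamma=2^{O(L)}$, bound the variation of $c^Tx$ on $\mathcal K$. Take a power of two $\Lambda=2^{O(L)}$ with $\Lambda\ge2^{L+1}\Gamma+1$. Put $\eta=2^{-L}/\Lambda$, $\bar t_j=t_j-\eta$, and

$$f(x)=c^Tx+\Lambda\sum_j\big(g_j(u_j(x))-\bar t_j(x)\big)_+ .$$

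Fix a minimizer $x^*$ of $f$ on the closure $\overline{\mathcal K}$. Write $f^*=f(x^*)$ and $u_j^*=u_j(x^*)$.

For $x\in\mathcal K$, let $\xi$ be the largest of the positive parts in this sum. Moving the fraction $\xi/(\xi+2^{-L-1})$ of the way to $x^\circ$ removes the penalty. Hence

$$f^*\le c^Tx+(\Lambda-1)\xi\le f(x)-\xi.\tag{4.4}$$

A point of $\mathcal K$ is feasible for (CP) exactly when $\xi\le\eta$. So (4.4) gives $f^*\le\inf\text{(CP)}+(\Lambda-1)\eta$. It also shows that any $x\in\mathcal K$ with $f(x)\le f^*+\eta$ is feasible. Such a point is then $2^{-L}$-optimal, and it suffices to find one.

*Step 2: the model problems.* For each $j$ we maintain a model $\Omega_j$ of $g_j$ with error $e_j$, on an interval $J_j$ that contains $u_j^*$. We start with global models of error $e_0$, a power of two of order $N^{-2}$ chosen in Step 4. For $\zeta\in\mathbb R^N$ define

$$\varphi(\zeta)=\min_{x\in\overline{\mathcal K},\ (w_j,v_j)\in\Omega_j}\ c^Tx+\Lambda\sum_j\big(v_j+M|u_j(x)-w_j|-\bar t_j(x)-\zeta_j\big)_+ .$$

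The function $\varphi$ is convex. In each coordinate it is nonincreasing and $\Lambda$-Lipschitz. By (M1), the objective at $\zeta=0$ is at least $f(x)$. Together with (M2), this gives

$$\varphi(\mathbf e)\le f^*\le\varphi(0),\qquad\mathbf e=(e_1,\dots,e_N).\tag{4.5}$$

Replace each positive part by an epigraph variable with a sufficiently large upper bound $2^{O(L)}$. The problem defining $\varphi(\zeta)$ then becomes an instance of (CP) of dimension $d^{O(1)}$ without analytic terms. It satisfies (A2) and (A3) with $O(L)$ in place of $L$: use $x^\circ$, the barycenters of the simplices and the moments of Lebesgue measure. Step 5 verifies (A1).

Put $\epsilon=\eta/4$. Proposition 4.5 returns a feasible point of this instance, with $x\in\mathcal K$ and with value $\hat\varphi(\zeta)\in[\varphi(\zeta),\varphi(\zeta)+\epsilon]$.

*Step 3: one round.* Let $\zeta^j$ be the vector obtained from $\mathbf e$ by subtracting $2Ne_j$ from its $j$-th coordinate. Compute $\hat\varphi(0)$, with its point $(\hat x,\hat w,\hat v)$, and compute all $\hat\varphi(\zeta^j)$. Say that $j$ *passes* if

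$$\hat\varphi(\zeta^j)>\hat\varphi(0)+2\epsilon.$$

Suppose no index passes. Then $\varphi(\zeta^j)\le\varphi(0)+3\epsilon$ for all $j$. Since

$$0=\tfrac12\mathbf e+\tfrac1{2N}\sum_j\zeta^j,$$

convexity and (4.5) give $\varphi(0)\le f^*+3\epsilon$. So $f(\hat x)\le\hat\varphi(0)\le f^*+\eta$, and we output $\hat x$.

*Step 4: squaring one error.* Suppose $j$ passes, so that

$$\varphi(\zeta^j)>\hat\varphi(0)+\epsilon.\tag{4.6}$$

Put $\Delta_i=\Delta_{g_i}(u_i^*,\hat w_i)\ge0$. We claim that $\Delta_j<2Ne_j$.

Let $x=(x^*+\hat x)/2$ and $w_i=(u_i^*+\hat w_i)/2\in J_i$. Then $|u_i(x)-w_i|=\frac12|u_i(\hat x)-\hat w_i|$. By (M2) and (M1), there are $(w_i,v_i)\in\Omega_i$ with

$$v_i\le g_i(w_i)+e_i\le\tfrac12\big(g_i(u_i^*)+\hat v_i\big)+e_i-\Delta_i.$$

If the claim were false, we would have $e_i-\Delta_i\le\zeta^j_i$ for every $i$. Convexity of the positive part would then give

$$\varphi(\zeta^j)\le\tfrac12\big(f^*+\hat\varphi(0)\big)\le\hat\varphi(0),$$

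contradicting (4.6). This proves the claim.

Let $\rho$ be the least power of two with $\gamma\rho^r\ge2Ne_j$. By Lemma 4.6, $|u_j^*-\hat w_j|\le\rho$. Round the endpoints of $[\hat w_j-\rho,\hat w_j+\rho]$ outward to multiples of $\rho$, and intersect with $[-1,1]$. The resulting interval $J$ contains $u_j^*$, and for a constant $C_2$,

$$C_1|J|^{4r}\le C_1(3\rho)^{4r}\le C_2N^4e_j^4.$$

Choose $e_0$ as the largest power of two with $e_0\le1/2$ and $C_2N^4e_0^2\le1$. Since $e_j\le e_0$, the right-hand side is at most $e_j^2$. Replace $\Omega_j$ by a local model on $J$ with error $e_j^2$, and start a new round.

*Step 5: the count.* Monotonicity and the Lipschitz bound give $\varphi(\zeta^j)\le\varphi(0)+2N\Lambda e_j$. By (4.6), an index can therefore pass only while

$$e_j>\frac{\epsilon}{2N\Lambda}=2^{-O(L)}.$$

So all errors, endpoints, model coefficients and vectors $\zeta^j$ have $O(L)$ bits, which gives (A1). Moreover, each error is squared $O(\log L)$ times, so there are $O(N\log L)$ rounds.

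Each round makes $N+1$ calls to Proposition 4.5 and $O(1)$ function evaluations. The initial models need $O(N)$ evaluations in total, because $\mathcal G$ is fixed. This proves the theorem. ∎

## 5. EXAMPLES

No numerical tests were run. Instead, we verify the assumptions for two standard classes. Write $D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$ for the quantum relative entropy.

**Corollary 5.1.** *Let the data below satisfy (A1), and let $F$ satisfy (A2). In each of the following cases, a feasible $2^{-L}$-optimal point can be computed in $\widetilde O(L)$ bit operations.*

*(i) Minimize $c^Tx+D(X(x)\|Y(x))$ subject to $F(x)\succeq0$ and $X(x),Y(x)\succ0$, where $X,Y$ are affine and $F,X,Y\succeq2^{-L}I$ at some point $x^\circ$.*

*(ii) Minimize $c^Tx$ subject to $F(x)\succeq0$ and constraints of the form $\sum_{i=1}^K\exp(a_i^Tx+b_i)\le1$, where all constraints have slack at least $2^{-L}$ at some point $x^\circ$.*

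*Proof.* (i) With $\iota=\operatorname{vec}(I)$, we have the identity (see [8])

$$D(X\|Y)=-\iota^T\mathcal P(X\otimes I,I\otimes Y)\,\iota .$$

The objective is convex and is at most $2^{O(L)}$ at $x^\circ$. It is at least $-2^{O(L)}$ on the feasible set, since $D(X\|Y)\ge\operatorname{Tr}(X-Y)$. Mixing with $x^\circ$ therefore gives a $2^{-L-1}$-optimal point at which $X,Y\succeq2^{-O(L)}I$.

At that point and at $x^\circ$, the matrix $\mathcal P=\mathcal P(X\otimes I,I\otimes Y)$ has operator norm at most $R-2$, for a suitable power of two $R=2^{O(L)}$. Minimize $c^Tx-\iota^TT\iota$ subject to $F\succeq0$, $T\preceq\mathcal P$ and $-RI\preceq T\preceq RI$. Assumption (A3) holds at $x^\circ$ with $T=\mathcal P-I$, so Theorem 2.1 applies with $O(L)$ in place of $L$.

(ii) Write each constraint as $y_i\ge0$, $\sum y_i\le1$ and $a_i^Tx+b_i\le\mathcal P(1,y_i)$. The choice $y_i=\exp(a_i^Tx^\circ+b_i)+2^{-L}/(2K)$ has margin $2^{-O(L)}$. ∎

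Two further kinds of constraints fit (CP). Theorem 2.1 applies to them whenever the resulting formulation satisfies (A1)–(A3).

**Real powers.** For $x,y,z>0$ and $0<a<1$, the inequality $z\le x^ay^{1-a}$ is equivalent to $a\mathcal P(z,x)+(1-a)\mathcal P(z,y)\ge0$. The exponent appears as a coefficient, so it may itself have $L$ bits.

**Kernel barriers.** Let $g$ be a fixed non-affine convex function, analytic near a compact interval $[a,b]$. Examples are (1.1) and the analytic exponential and trigonometric kernels, with $a>0$. The conditions $aI\preceq V\preceq bI$ and $\operatorname{Tr}g(V)\le t$ hold exactly when some $b\ge u_1\ge\dots\ge u_n\ge a$ majorizes the eigenvalues of $V$ and satisfies $\sum g(u_i)\le t$. The majorization is expressed by LMIs [3], after $u_n$ is eliminated through the trace equation.

## 6. CONCLUSION

For bounded problems with a Slater margin, $L$ digits of the optimal value cost nearly linear time in $L$, even with matrix logarithms and without nondegeneracy. Each convex analytic term of one variable, taken from a fixed family, adds only $O(\log L)$ function evaluations. The proof also determines the order of the smallest second-order cone approximation of the logarithm.

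The polynomial in the dimension is large, and we have not optimized it. The representation (3.3) contains a coefficient near $2^{3\ell}$, so it is meant for multiple-precision computation rather than for double-precision solvers. We leave open whether Theorem 2.1 extends to general convex analytic functions of several variables.
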